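# On the definition of a confounder with and without faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract.** VanderWeele and Shpitser (2013) call a covariate a confounder if it lies in some minimally sufficient adjustment set. Among six candidate definitions, they find that this one alone has two properties: the confounders together control confounding, and each removes confounding in some context. Their argument uses a faithfulness assumption. We show that without it the first property can fail, even in a linear Gaussian model with three covariates. We then give a definition that has both properties for every distribution and needs no causal diagram. It is the smallest definition that controls confounding and retains its confounders when further covariates are considered. Under faithfulness it reduces to the definition of VanderWeele and Shpitser, which we characterize uniquely among all possible definitions. Finally, we determine exactly the diagrams on which their definition controls confounding without faithfulness, both for its conditional form and for its unconditional form applied to the causes of the exposure or the outcome.

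## 1. Introduction

Investigators often describe covariate adjustment as "controlling for all the confounders." This presumes that individual covariates can be labeled so that the labeled ones together suffice for adjustment. Building on Robins and Morgenstern (1987), VanderWeele and Shpitser (2013), henceforth VS, proposed labeling the members of minimally sufficient adjustment sets. Their main result, Proposition 4, states that on every causal diagram the union of these sets is sufficient, and that each of its members eliminates confounding in some context. Five competing definitions fail one of their requirements.

The proof of that result treats a set as sufficient exactly when it blocks all backdoor paths, which is a form of faithfulness. The graphical theory of minimal sets has since been extended to hidden variables and multiple exposures [van der Zander, Liśkiewicz and Textor (2019)] and to partially elicited graphs [Guo and Zhao (2023)]. Other work reduces a sufficient set, or estimates all sufficient sets, without knowledge of a graph [de Luna, Waernbaum and Richardson (2011), Guo, Lundborg and Zhao (2022), Luo, Qin and Zhu (2024)]. The results on the structure of minimal sets in the last two papers again assume faithfulness. Brockschmidt et al. (2026) attribute numerical shares of bias to individual covariates. To our knowledge, it has not been settled whether the result of VS survives without faithfulness, or whether some definition outside their list would do equally well.

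In this paper we answer both questions. The result fails without faithfulness, but it holds for every distribution once the definition is iterated. Under faithfulness the iteration adds nothing, and three properties single out the definition of VS among all definitions. We then give necessary and sufficient graphical conditions for faithfulness to be dispensable.

## 2. Notation and framework

Let $A$ be an exposure, $Y_a$ the potential outcome under $A=a$, and $V$ a finite set of pre-exposure covariates. A set $S\subseteq V$ is *sufficient* if $Y_a\perp\!\!\!\perp A\mid S$ for all $a$. A *completion* of $L\subseteq V$ is a set that is minimal among the sufficient sets containing $L$. The minimally sufficient sets are thus the completions of $\varnothing$.

We will use a familiar consequence of the contraction rule for conditional independence [cf. Robins (1997)].

**Deletion rule.** If $S$ is sufficient, $Z\subseteq S$, and either $Z\perp\!\!\!\perp A\mid S\setminus Z$ or $Z\perp\!\!\!\perp Y_a\mid S\setminus Z$ for all $a$, then $S\setminus Z$ is sufficient.

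Some results concern a causal diagram $G$. We then suppose that $A$ is an ancestor of $Y$ and take $V$ to be the nondescendants of $A$. Each node counts as its own ancestor and descendant. A *model on $G$* is any system of nonparametric structural equations for $G$ with independent errors [Pearl (1995)]. An equation may ignore or copy its arguments.

Let $P$ be the set of parents of $A$. Let $Q$ be the set of covariates having a child that is both a proper descendant of $A$ and an ancestor of $Y$. Form a graph $H$ from the subgraph on $V$ by adding two childless nodes: $A$ with parents $P$, and $Y$ with parents $Q$. By recursive substitution, $(V,A,Y_a)$ follows a structural model on $H$. From now on graphical terms refer to $H$ unless $G$ is named.

A *backdoor path* is a path from $A$ to $Y$ in $H$, and a *backdoor set* is a subset of $V$ that d-separates these two nodes. Backdoor sets are sufficient, and every set containing $P$ or $Q$ is a backdoor set. We call a model *faithful* if every sufficient set is a backdoor set. The set of *causes*, denoted $U$, consists of the covariates that are ancestors of $A$ or $Y$.

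A *backdoor walk* is like a backdoor path, except that covariates may repeat. It is *open given $S$* if all its collider occurrences are in $S$ and none of its noncollider occurrences are. Three standard facts are reviewed in the Appendix.

- **(G1)** If $S\subseteq S'\subseteq U$ and $S$ is a backdoor set, then so is $S'$.
- **(G2)** If $X\cup\{C\}$ is a backdoor set and $X$ is not, then $C$ is a proper ancestor of a member of $X\cup\{A,Y\}$.
- **(G3)** $S$ is a backdoor set if and only if no backdoor walk is open given $S$.

## 3. Candidate definitions for a confounder

Which covariates are confounders depends on which are under consideration. We call the set under consideration a *domain* and require only that it be sufficient. On a diagram, $V$ and $U$ are domains, as is any sufficient set of measured covariates. A *definition* is any rule $D$ that assigns to each domain $W$ a set $D(W)\subseteq W$ of confounders. The rule may use the distribution and the diagram in any way.

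Our first candidate is Definition 4 of VS.

**Definition 1.** $M(W)$ is the union of the minimally sufficient subsets of $W$.

VS also call $C\notin L$ a confounder *conditional on $L$* if $C$ belongs to a completion of $L$. If adjusting for several confounders together creates confounding, it is natural to count the covariates needed to remove it as confounders too. Accordingly, let the *generated* sets be the smallest collection of subsets of $V$ that contains $\varnothing$, is closed under unions, and contains every completion of each of its members.

**Definition 2.** $D_-(W)$ is the union of the generated subsets of $W$.

A more inclusive candidate drops the order of generation. Call $T$ *self-supporting* if, for every $C\in T$, there is $X\subseteq T$ such that $X\cup\{C\}$ is sufficient and $X$ is not.

**Definition 3.** $D_+(W)$ is the union of the self-supporting subsets of $W$.

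All three candidates depend only on which subsets of $W$ are sufficient.

## 4. Properties of a confounder

We keep the labels of VS for their two scale-free properties. Each property below is required of all domains.

**Property 1.** $D(W)$ is sufficient.

**Property 2A.** For every $C\in D(W)$ there is $X\subseteq W$ such that $X\cup\{C\}$ is sufficient and $X$ is not.

VS point out a weakness of the condition in Property 2A. On the diagram with backdoor path $A\leftarrow C_1\to C_3\leftarrow C_2\to Y$, the covariate $C_1$ meets it only by repairing the bias from adjusting for the nonconfounder $C_3$. The following stronger property excludes this.

**Property 2C.** For every $C\in D(W)$ there is $X\subseteq D(W)$ such that $X\cup\{C\}$ is sufficient and $X$ is not.

VS also object to any definition under which a confounder can lose its status when the diagram is elaborated. We formulate this requirement for domains, so that it makes sense without a diagram.

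**Property 3.** If $W\subseteq W'$, then $D(W)\subseteq D(W')$.

## 5. Properties of the candidate definitions

We first show that the result of VS needs an assumption beyond the existence of a causal diagram.

**Proposition 1.** *Definition 1 satisfies Properties 2C and 3. There is a linear Gaussian model in which $M(V)$ is not sufficient.*

*Proof.* Property 3 is immediate. For Property 2C, take $X=S\setminus\{C\}$, where $S\subseteq W$ is a minimally sufficient set containing $C$.

Let $C_1,C_2,\varepsilon_3,\varepsilon_A,\varepsilon_Y$ be independent standard normal variables, and put
$$C_3=C_1+C_2+\varepsilon_3,\qquad A=C_3-2C_1+\varepsilon_A,\qquad Y_a=\beta a+C_3-2C_2+\varepsilon_Y .$$
Then $A=-C_1+C_2+\varepsilon_3+\varepsilon_A$ and $Y_0=C_1-C_2+\varepsilon_3+\varepsilon_Y$, which gives the following values.

| $S$ | $\varnothing$ | $\{C_1\}$ | $\{C_2\}$ | $\{C_3\}$ | $\{C_1,C_2\}$ |
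|---|---|---|---|---|---|
| $\operatorname{cov}(A,Y_a\mid S)$ | $-1$ | $0$ | $0$ | $-4/3$ | $1$ |

The minimally sufficient sets are $\{C_1\}$ and $\{C_2\}$, and their union is not sufficient. ∎

In this example, adjusting for either confounder gives the true effect $\beta$, whereas adjusting for both gives $\beta+1/2$. The diagram is the butterfly structure studied by Ding and Miratrix (2015). Definition 2 adds $C_3$ and restores sufficiency. The next result shows that it always succeeds, and adds only what it must.

**Proposition 2.** *The following hold for every distribution, with or without a causal diagram.*

(i) *Definitions 2 and 3 satisfy Properties 1, 2A, 2C and 3.*

(ii) *If $D$ satisfies Properties 1 and 3, then $M(W)\subseteq D_-(W)\subseteq D(W)$ for every domain $W$.*

(iii) *If $D$ satisfies Property 2C, then $D(W)\subseteq D_+(W)$ for every domain $W$.*

*Proof.* The empty set is self-supporting, and so is any union of self-supporting sets. A completion $S$ of a self-supporting set $L$ is also self-supporting, since for $C\in S\setminus L$ we may take $X=S\setminus\{C\}$. Hence every generated set is self-supporting. It follows that $D_-(W)$ and $D_+(W)$ are self-supporting. This is Property 2C, and it implies Property 2A. Property 3 and part (iii) are immediate from the definitions.

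For Property 1, let $L$ be $D_-(W)$ or $D_+(W)$. Since $W$ is finite and sufficient, $L$ has a completion $S\subseteq W$. In the first case $S$ is generated, and in the second it is self-supporting. In either case $S\subseteq L$, so $L=S$ is sufficient.

For (ii), minimally sufficient sets are generated, so $M(W)\subseteq D_-(W)$. Call $L$ *forced* if $L\subseteq D(W)$ for every domain $W\supseteq L$. The empty set is forced, and unions of forced sets are forced. Let $S$ be a completion of a forced set $L$. Then $S$ is a domain, so $L\subseteq D(S)\subseteq S$. By Property 1 and the minimality of $S$, we have $D(S)=S$. Property 3 now shows that $S$ is forced. Thus every generated set is forced, which proves (ii). ∎

The argument is of the kind used for extremal fixed points [Tarski (1955)]. By (ii), Definitions 1 and 2 agree on all domains exactly when Definition 1 satisfies Property 1. Also, if there is no confounding to begin with, $\varnothing$ is the only generated set and Definition 2 names no confounders.

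Under faithfulness the lower and upper bounds in Proposition 2 meet.

**Proposition 3.** *In a faithful model, Definitions 1, 2 and 3 coincide. No other definition satisfies Properties 1, 2C and 3.*

*Proof.* By Proposition 2, it suffices to show that every self-supporting $T\subseteq W$ lies in $M(W)$.

We first show that $T\subseteq U$. Otherwise let $C$ be the last member of $T\setminus U$ in a topological order. By (G2), $C$ is a proper ancestor of a member of $T\cup\{A,Y\}$. By the choice of $C$, that member lies in $U\cup\{A,Y\}$. Hence $C\in U$, a contradiction.

Now let $C\in T$, and choose $X\subseteq T$ such that $X\cup\{C\}$ is sufficient and $X$ is not. Take a minimally sufficient $S\subseteq X\cup\{C\}$. If $C\notin S$, then $S\subseteq X\subseteq U$, and (G1) makes $X$ sufficient. Therefore $C\in S\subseteq M(W)$. ∎

Propositions 2 and 3 contain the result of VS for faithful models, and they replace a comparison of six definitions by a comparison of all of them.

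None of the three properties can be omitted from Proposition 3. Naming no confounders satisfies Properties 2C and 3. Choosing one minimally sufficient subset of each domain satisfies Properties 1 and 2C. Finally, consider naming every covariate that meets the condition in Property 2A, a possibility discussed by VS. This satisfies Properties 2A and 3. It also satisfies Property 1, because the other covariates can be deleted from $W$ one at a time without losing sufficiency. It differs from Definition 1 on the diagram of Section 4, so Property 2C cannot even be weakened to Property 2A.

## 6. Some extensions and further results

The proof of Proposition 2 uses only that sufficiency is a property of subsets of a finite set. It therefore applies to sufficiency for a particular causal parameter, and to sufficiency conditional on a fixed set $L$. Proposition 3 also holds conditional on $L$, with the covariate ancestors of $L\cup\{A,Y\}$ in place of $U$.

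We now ask on which diagrams Definition 1 can be used without faithfulness. For this we need models with prescribed sufficient sets.

A *system* is a finite-valued structural model for $V$, together with real functions $f$ of $P$ and $g$ of $Q$. Its *failure collection* consists of the sets $S$ for which $\operatorname{cov}(f,g\mid S)$ is not almost surely zero. A collection arising in this way is *attainable*. A real function $\gamma$ on the subsets of $V$ is *exact* if some system has $\operatorname{cov}(f,g\mid S)=\gamma(S)$ almost surely for every $S$. In that case $\{S:\gamma(S)\ne0\}$ is attainable.

A set of covariates is *rooted* if one member reaches all the others by directed paths within the set. A *relay* is a rooted set meeting $P\cup Q$, and a *fork* is a rooted set meeting both $P$ and $Q$. Write $o_F(S)=1\{S\cap F=\varnothing\}$ and $o_C=o_{\{C\}}$. For a backdoor walk $\rho$, let $\omega_\rho(S)$ be the indicator that $\rho$ is open given $S$. The following lemma is proved in the Appendix.

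**Lemma 1.**

(a) *Every attainable collection is the collection of insufficient sets in some model on $G$ with binary $A$ and $Y$ and with $1/4\le\operatorname{pr}(A=1\mid V)\le3/4$.*

(b) *Linear combinations of exact functions are exact. Finite unions of attainable collections are attainable.*

(c) *For every backdoor walk $\rho$, the function $\omega_\rho$ is exact.*

(d) *For forks $F_1,\dots,F_r$ with $r\ge1$, the product $o_{F_1}\cdots o_{F_r}$ is exact.*

(e) *If $\mathcal E$ is attainable and $R$ is a relay, then $\{S\in\mathcal E:S\cap R\neq\varnothing\}$ is attainable.*

A first consequence is that, in general, the sufficient sets have no structure beyond that used in Proposition 2.

**Proposition 4.** *Suppose that each of $C_1,\dots,C_n$ is a parent of both $A$ and $Y$, and that there are no other covariates. Every collection of subsets of $V$ that includes $V$ is the collection of sufficient sets in some model.*

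*Proof.* Each $\{C_j\}$ is a fork. The nonempty products of the $o_{C_j}$ span all functions that vanish at $V$. Apply parts (d), (b) and (a) of Lemma 1. ∎

For $n\ge3$, the collection $\{\{C_1\},\{C_2\},V\}$ gives a model in which Definition 1 names two confounders, while every definition satisfying Properties 1 and 3 must name all $n$. The collection $\{\varnothing,V\}$ gives $D_-(V)=\varnothing$ and $D_+(V)=V$, so the uniqueness in Proposition 3 does not extend to all models.

We next treat the conditional definition of VS. Let $M_L$ be the union of the completions of $L$, that is, $L$ together with the confounders conditional on $L$. Let $V_0$ be the union of those connected components of the subgraph on $V$ that meet both $P$ and $Q$. The interior of every backdoor path lies in $V_0$, so every set containing $V_0$ is a backdoor set. We need one graphical lemma, also proved in the Appendix.

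**Lemma 2.** *Suppose that a backdoor path exists and that no covariate is a noncollider on every backdoor path. Then there are backdoor paths $\rho$ and $\pi$ with no common noncollider and with the following property. If $L$ is the set of covariates that lie on $\rho$ or $\pi$ and are noncolliders on neither, then every collider of $\rho$ has a descendant in $L$.*

**Proposition 5.** *For any causal diagram $G$, the set $M_L$ is sufficient for every $L\subseteq V$ in every model on $G$ if and only if*

(a) *some covariate is a noncollider on every backdoor path, or*

(b) $|V_0|\le2$.

*Proof.* Suppose that a covariate $B$ satisfies (a). Then every set containing $B$ is sufficient. If $L$ is sufficient, then $M_L=L$. Otherwise $L\cup\{B\}$ is a completion, so $B\in M_L$.

Suppose that (b) holds. A component outside $V_0$ misses $P$ or $Q$. It is therefore independent of the remaining covariates jointly with $A$, or jointly with $Y_a$. By the deletion rule, every completion of $L$ lies in $L\cup V_0$. Distinct completions are incomparable, so either there is only one, or $M_L\supseteq V_0$. In both cases $M_L$ is sufficient.

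Now suppose that (a) and (b) both fail. We will find disjoint sets $L$ and $K\ne\varnothing$ and an attainable collection $\mathcal E$ such that
$$
\begin{aligned}
&S\in\mathcal E\quad\text{whenever } L\subseteq S\subseteq V\setminus K,\\
&L\cup K\in\mathcal E,\\
&L\cup\{s\}\notin\mathcal E\quad\text{for every } s\in K .
\end{aligned}\tag{1}
$$
In the model given by Lemma 1(a), the completions of $L$ are then exactly the sets $L\cup\{s\}$ with $s\in K$, and their union is not sufficient. By Lemma 1(b), we may treat each required member of $\mathcal E$ separately, using a collection that contains it and none of the sets $L\cup\{s\}$. Take $\rho$, $\pi$ and $L$ from Lemma 2.

*Case 1: $\rho$ has at least two covariates.* Let $K$ be its set of noncolliders, and let $L\subseteq S\subseteq V\setminus K$. At each collider of $\rho$ outside $S$, insert a detour that follows a directed path toward $L$, stops at the first member of $S$, and returns. The resulting walk is open given $S$ and is closed given any set meeting $K$. Lemma 1(c) supplies the collection for $S$.

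The path $\pi$ is open given $L\cup K$. The first and last covariates $p\in P$ and $q\in Q$ of $\rho$ are distinct members of $K$. By Lemma 1(c) and (e), the collection $\{S:\omega_\pi(S)=1,\ p,q\in S\}$ is attainable. It contains $L\cup K$ and no set $L\cup\{s\}$.

*Case 2: $\rho$ is $A\leftarrow C\to Y$, and $C$ lies on $\pi$.* Then $C$ is a collider of $\pi$, and $L$ consists of its other colliders. Let $K_1$ and $K_2$ be the sets of noncolliders of $\pi$ before and after $C$. Both are nonempty. Put $K=K_1\cup K_2$.

Let $\pi_1$ follow $\pi$ from $A$ to $C$ and then take $C\to Y$. Let $\pi_2$ take $A\leftarrow C$ and then follow $\pi$ to $Y$. On supersets of $L$, the exact function $\omega_{\pi_1}+\omega_{\pi_2}-\omega_\rho+\omega_\pi$ equals
$$(o_{K_1}+o_{K_2}-1)\,o_C+o_{K_1}o_{K_2}(1-o_C).$$
This is $1$ on sets missing $K$, $0$ on each $L\cup\{s\}$, and $-1$ on $L\cup K$. Thus (1) holds.

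*Case 3: $\rho$ is $A\leftarrow C\to Y$, and $\pi$ avoids $C$.* If some backdoor path avoiding $C$ has at least two covariates, Case 1 applies with that path in the role of $\rho$ and $A\leftarrow C\to Y$ in the role of $\pi$. So assume that there is no such path. Then $\pi$ is $A\leftarrow C'\to Y$.

Since $|V_0|\ge3$, either a third covariate $B$ is adjacent to $C$ or $C'$, or another component meets both $P$ and $Q$. In the first situation, relabel so that $B$ is adjacent to $C'$. In the second, the other component carries a backdoor path, which by assumption is $A\leftarrow B\to Y$ for some $B$.

We claim that $o_{C'}(1-o_B)$ is exact. If $C'\to B$, it is the indicator for the walk $A\leftarrow C'\to B\leftarrow C'\to Y$. If $B\to C'$, then $\{B,C'\}$ is a fork, and if $B\in P\cap Q$, then $\{B\}$ is a fork. In both of these cases the claim follows from Lemma 1(b) and (d).

Take $L=\varnothing$ and $K=\{B,C\}$. The exact function $o_C-o_{C'}(1-o_B)$ is $1$ on sets missing $K$, $0$ on $\{B\}$ and $\{C\}$, and $-1$ on $K$. Thus (1) holds again. ∎

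Each of the four causal diagrams drawn in VS satisfies condition (a), so none of them can exhibit the failure.

For the unconditional definition the criterion is different. We take as domain the set $U$ of causes, which is the set chosen by the criterion of VanderWeele and Shpitser (2011). Let $I$ be the set of causes that descend from a common ancestor of $A$ and $Y$ in $H$. Equivalently, these are the causes marginally d-connected in $H$ to both $A$ and $Y$. Call $K\subseteq I$ *splitting* if neither $K$ nor $U\setminus K$ is a backdoor set.

**Proposition 6.** *For any causal diagram $G$, the set $M(U)$ is sufficient in every model on $G$ if and only if there is no splitting set with at least two members. If there is such a set, some model has $M(V)=M(U)$ insufficient.*

*Proof.* Covariates outside $U$ do not affect the law of $(U,A,Y_a)$, and if they are made constant they enter no minimally sufficient set. We may therefore assume that $V=U$.

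Partition $U\setminus I$ into $U_A$, the ancestors of $A$, and $U_Y$, the ancestors of $Y$. Each of these sets contains the parents of its members. No member of $U_A$ is an ancestor of $Y$, and no member of $U_Y$ is an ancestor of $A$. Hence
$$U_A\perp\!\!\!\perp(U_Y,Y_a),\qquad U_Y\perp\!\!\!\perp(U_A,A).\tag{2}$$

Suppose first that $I$ consists of exactly two members of $P\cap Q$. All their parents and covariate children lie in $I$, so $V_0=I$. Then $M(U)$ is always sufficient by Proposition 5. Moreover, $I$ is a backdoor set, so no splitting set has two members. We exclude this case from now on.

*Step 1: if any splitting set exists, then some splitting set meets two disjoint relays.* Let $K$ be splitting. Since $U\setminus K$ contains neither $P$ nor $Q$, the set $K$ meets both. If it contains distinct $p\in P$ and $q\in Q$, use the relays $\{p\}$ and $\{q\}$.

Otherwise $K\cap P=K\cap Q=\{C\}$. By (G1), $\{C\}$ is not a backdoor set. Take a backdoor path that it does not block, and let $N$ be the set of noncolliders of this path. Every collider on the path is an ancestor of $C$, and hence of both $A$ and $Y$. If the path is cut at its colliders, the source of each piece is therefore a common ancestor of $A$ and $Y$. It follows that all covariates on the path lie in $I$.

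The path is open given $U\setminus N$, and $A\leftarrow C\to Y$ is open given $N$. Thus $N$ is splitting. If the path has at least two covariates, its first and last ones supply the two relays.

Otherwise the path is $A\leftarrow C'\to Y$ with $C'\ne C$. By the exclusion above, there is $B\in I\setminus\{C,C'\}$. A shortest directed path from $B$ to $P\cup Q$ is a relay containing at most one of $C$ and $C'$. Relabel so that it avoids $C$. The set $\{B,C\}$ omits $C'$ and its complement omits $C$, so it is splitting. It meets both this relay and the relay $\{C\}$.

*Step 2: failure gives a splitting set.* Suppose that $M(U)$ is not sufficient in some model, and put $K=M(U)\cap I$. By (G1), $K$ is not a backdoor set.

If $U\setminus K$ were a backdoor set, it would contain a minimally sufficient set $S$, and then $S\subseteq M(U)\setminus K\subseteq U_A\cup U_Y$. By (2) and the deletion rule, we could delete $S\cap U_A$ and then $S\cap U_Y$. Thus $\varnothing$ would be sufficient and $M(U)=\varnothing$, a contradiction. So $K$ is splitting, and Step 1 gives a splitting set with at least two members.

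*Step 3: a splitting set gives failure.* By Step 1, take a splitting set $K$ that meets disjoint relays $R_1$ and $R_2$. We establish (1) with $L=\varnothing$, again one required set at a time.

By (G3), some walk $\pi$ is open given $K$. The collection of sets that open $\pi$ and meet both $R_1$ and $R_2$ is attainable. It contains $K$ and no singleton.

Now let $S\subseteq U\setminus K$. By (G1) and (G3), some walk is open given $S$. If this walk has a collider, the collider lies in $S$, so no set $\{s\}$ with $s\in K$ opens the walk. Lemma 1(c) then supplies the collection for $S$.

If the walk has no collider, its covariates form a fork $F_0$ disjoint from $S$. We claim that for each $s\in K$ there is either a fork $F_s$ that contains $s$ and misses $S$, or a relay $R_s$ that meets $S$ and omits $s$.

To see this, first construct a fork containing $s$. If $s$ is a common ancestor of $A$ and $Y$, let $F_s$ consist of directed paths from $s$ to $P$ and to $Q$. Otherwise suppose, by symmetry, that $s$ is not an ancestor of $A$. Choose a common ancestor $m$ of $A$ and $Y$ from which $s$ descends. Let $F'$ consist of a directed path from $m$ to $P$ and a directed path from $m$ to $s$, with $s$ removed. Then $F'$ is a relay that omits $s$. Let $F_s$ be its union with a directed path from $s$ to $Q$.

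If $F_s$ misses $S$, the claim holds. Otherwise choose $v\in F_s\cap S$, noting that $v\neq s$. If $v$ descends from $s$, let $R_s$ be a directed path from $v$ to $P\cup Q$, which omits $s$ by acyclicity. If not, then $v\in F'$, and we take $R_s=F'$. This proves the claim.

Choose one alternative for each $s\in K$. By Lemma 1(d) and (e), the sets that miss $F_0$ and all the chosen forks, and meet all the chosen relays, form an attainable collection. It contains $S$ and no $\{s\}$ with $s\in K$. Thus (1) holds, and in the resulting model $M(U)=K$ is not sufficient. ∎

Admitting covariates that are not causes can produce further failures. Suppose that $H$ consists of $A\leftarrow B\to Y$ and the path $\pi$ given by $A\leftarrow C_1\to C_3\leftarrow C_2\to Y$. Here $I=\{B\}$, so $M(U)$ is always sufficient. However, the exact function $o_B-\omega_\pi$ gives a model whose minimally sufficient sets are $\{B\}$ and $\{C_3\}$, and their union is not sufficient. When $V\ne U$, Proposition 5 gives a sufficient condition and Proposition 6 a necessary condition for $M(V)$ to be sufficient in all models. We do not have an exact criterion for that case.

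## 7. Concluding remarks

Under faithfulness, membership in a minimally sufficient set is the only notion of a confounder that satisfies Properties 1, 2C and 3. Without faithfulness, the covariates it selects may fail to control confounding. Its conditional form is open to this failure on every diagram outside the two classes in Proposition 5.

We therefore suggest Definition 2 for general use. It satisfies the three properties for every distribution and agrees with the definition of VS whenever that definition satisfies Property 1. Any covariate it adds must be called a confounder by every definition with Properties 1 and 3.

## Appendix

### Review of graphical separation

The *moral graph* of a directed acyclic graph joins nodes that are adjacent or have a common child. A set $S$ d-separates $A$ and $Y$ if and only if it separates them in the moral graph of the subgraph on the ancestors of $S\cup\{A,Y\}$ [Lauritzen et al. (1990)].

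This moral graph is the same for all $S\subseteq U$, which gives (G1). For (G2), take a path from $A$ to $Y$ that avoids $X$ in the moral graph for $X$. If $C$ is not an ancestor of $X\cup\{A,Y\}$, this path also avoids $C$. It persists in the moral graph for $X\cup\{C\}$, so that set is not a backdoor set either. Such arguments for minimal separators go back to Tian, Paz and Pearl (1998). Fact (G3) is the usual formulation of d-separation by walks; see van der Zander, Liśkiewicz and Textor [(2019), Section 2.1].

### Proof of Lemma 1

Combining independent models and building models along a path are standard devices in completeness proofs for d-separation [Geiger and Pearl (1990)]. Here we also need conditional covariances that are constant, so that they can cancel exactly. A *sign* is a uniform random variable on $\{-1,1\}$. It is *carried* by a rooted set if it is generated at the root and copied to the other members.

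(a) Rescale so that $|f|,|g|\le1/4$. In $G$, let each proper descendant of $A$ other than $Y$ record the values of its parents other than $A$. The parents of $Y$ then determine $Q$. With independent uniform errors on $[0,1]$, put
$$A=1\{\varepsilon_A\le 1/2+f\},\qquad Y=1\{\varepsilon_Y\le 1/2+g\}.$$
Then $Y_a=Y$ and $\operatorname{cov}(A,Y_a\mid S)=\operatorname{cov}(f,g\mid S)$. Two binary variables are independent exactly when they are uncorrelated.

(b) Take two systems independently, and let each covariate be the pair of its two values. Put $f=f_1+f_2$ and $g=g_1+\lambda g_2$. The systems remain independent given $S$, so
$$\operatorname{cov}(f,g\mid S)=\operatorname{cov}(f_1,g_1\mid S)+\lambda\operatorname{cov}(f_2,g_2\mid S).$$
Together with rescaling, this proves the first assertion. For $S$ in either failure collection, the right side vanishes almost surely for at most one $\lambda$. Avoiding these finitely many values proves the second.

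(c) Give each interior position of $\rho$ its own variable, and let each covariate be the list of variables at its positions. A structural model on the path of positions then defines a system. We place $f$ and $g$ at the two ends. If $\rho$ is not open given $S$, the path of positions is blocked, and the conditional covariance is zero. It remains to make the covariance a fixed nonzero constant when exactly the collider positions are conditioned on.

If there is no collider, carry one sign along the whole path and let $f$ and $g$ equal it. The covariance is $1$.

If there are $k\ge1$ colliders, they cut the path into pieces $0,\dots,k$, each with one source. Let the interior of piece $i$ carry $(x_i,y_i)$, where $x_k=y_0=1$ and the other $2k$ entries are independent signs. For $1\le j\le k$ put
$$\alpha_j=x_{j-1}x_j,\qquad \beta_j=y_{j-1}y_j .$$
These are $2k$ independent signs. Let the variable $\xi_j$ at collider $j$ equal $\alpha_j$ or $\beta_j$ according to an independent fair coin, which is not recorded. Put $f=x_0=\prod_j\alpha_j$ and $g=y_k=\prod_j\beta_j$.

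The triples $(\alpha_j,\beta_j,\xi_j)$ are independent, with $E(\alpha_j\mid\xi_j)=E(\beta_j\mid\xi_j)=\xi_j/2$ and $E(\alpha_j\beta_j\mid\xi_j)=0$. Hence $\operatorname{cov}(f,g\mid\xi_1,\dots,\xi_k)=-4^{-k}$. Rescaling $g$ gives $\omega_\rho$.

(d) Let the forks $F_j$ carry independent signs $z_j$. For nonempty $J\subseteq\{1,\dots,r\}$, the choice $f=g=\prod_{j\in J}z_j$ shows that
$$\gamma_J=1-\prod_{j\in J}(1-o_{F_j})$$
is exact. By inclusion and exclusion, $\prod_{j=1}^r o_{F_j}=\sum_{J\ne\varnothing}(-1)^{|J|+1}\gamma_J$. Now apply (b).

(e) By symmetry, suppose that $R$ meets $P$. Let $R$ carry a new independent sign $z$, and replace $f$ by $zf$. If $S$ meets $R$, the conditional covariance is multiplied by $z$. Otherwise it is zero. ∎

### Proof of Lemma 2

Deleting the colliders from a backdoor path gives a path in the moral graph of the whole of $H$. In that graph, therefore, $A$ and $Y$ are connected and no single covariate separates them. They are not adjacent, so by Menger's theorem they are joined by two paths with disjoint interiors, which we may take to be chordless.

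Replace each edge that is not an edge of $H$ by two edges through a common child. This child is not $A$ or $Y$, because the paths are chordless. We obtain two backdoor walks in which each covariate has at most one noncollider occurrence in total. Among all such pairs, choose $\rho,\pi$ of least total length.

Both walks are paths. Otherwise we could delete the part between two occurrences of a covariate, and the merged occurrence would be a noncollider only if one of the original two was.

Their common nodes also occur in the same order. Suppose instead that $c$ precedes $d$ on $\rho$ and follows it on $\pi$. Follow $\rho$ to $c$ and then $\pi$ to $Y$, and follow $\pi$ to $d$ and then $\rho$ to $Y$. This pair is shorter. In it $c$ and $d$ each occur once, and all other retained occurrences keep their type, contradicting minimality.

Write the common nodes as $A=v_0,v_1,\dots,v_{k+1}=Y$. Between consecutive ones, each path contributes one *strand*. We now work in the union of the two paths. There $L$ is the set of childless covariates, and it includes every collider interior to a strand. All edges out of $v_i$ belong to one path, so there is at most one such edge on each side of $v_i$.

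Call $v_i$, for $1\le i\le k$, *exceptional* if it has no descendant in $L$. An exceptional node has an outgoing edge. A strand starting with such an edge has no interior collider, so it is directed all the way to $v_{i-1}$ or $v_{i+1}$. That node is again exceptional or is an endpoint. Say that $v_i$ points *backward* or *forward* accordingly; it may do both.

If $v_i$ points forward and $i<k$, then $v_{i+1}$ is exceptional and, by acyclicity, points forward only. The symmetric statement holds for nodes pointing backward. Thus there are $0\le r\le t\le k+1$ such that the nodes pointing backward are $v_1,\dots,v_r$ and those pointing forward are $v_t,\dots,v_k$. Either list may be empty.

Between $A$ and $v_r$, and between $v_t$ and $Y$, exchange strands where necessary so that $\rho$ receives the directed strands just described. All edges out of exceptional nodes now belong to $\rho$, so these nodes are noncolliders on $\rho$ and colliders on $\pi$. Nothing changes at the other common covariates, and $L$ is unchanged. The paths therefore still have no common noncollider. Every collider of $\rho$ is either interior to a strand or a common node that is not exceptional, and so it has a descendant in $L$. ∎
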